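# A short proof of the inadmissibility of symmetric rules in truncated parameter spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a dominated estimation problem that is invariant under a reflection, with squared error loss and an interval of actions containing the possible values of the estimand. A symmetric rule of finite risk is known to be inadmissible if, with positive probability for some parameter value, it exceeds a certain bound computed from likelihood ratios. This is proved here by a single chain of inequalities. The rule is lowered to the bound without regard to symmetry, and is then averaged with its mirror image.

## List of symbols

| Symbol | Meaning |
|---|---|
| $\mathcal X,\ \Theta,\ \mathcal A$ | sample space, parameter space, action space |
| $f_\theta$ | density of $P_\theta$ with respect to $\mu$ |
| $g$ | reflection of $\mathcal X$ |
| $\bar\theta$ | parameter of $g(X)$ when $X$ has parameter $\theta$ |
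| $h(\theta)$ | quantity to be estimated |
| $R(\theta,c)$ | risk of the rule $c$ |
| $\tilde c$ | mirror image of $c$ |
| $A(x)$ | likelihood ratio bound |

## 1. Introduction

When a parameter is confined to part of its natural range, the maximum likelihood estimator (MLE) often takes values on the boundary. An example is a binomial probability known to lie in $[1-P,P]$, as happens in randomized response surveys. The main result of the report [11], its Theorem 5.10, shows that such estimates are generally too extreme under squared error loss. In a symmetric problem, a symmetric rule of finite risk is inadmissible if it exceeds an explicit bound $A(x)$ with positive probability for some parameter value. This note gives a simpler proof of that theorem.

Section 2 contains the definitions, and Section 3 the theorem and its proof. Section 4, which is not needed for the proof, recovers the particular dominating rule of [11], compares the arguments and discusses the assumptions.

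Several versions of the theorem are in the literature. Moors [6], [7] treated finite groups of measure preserving transformations, under a commutativity condition. Moors and van Houwelingen [8] relaxed both conditions. Kumar and Sharma [4] considered locally compact groups, and Kanika and Kumar [2] circular parameters. Perron [10] continued the study of the binomial case. The shortest earlier argument known to me conditions on a maximal invariant, as in Marchand and Perron [5] and Kortbi and Marchand [3, Lemma 2.1 and Theorem 3.2]. For the contents of [4]–[8] I rely on the accounts in [2] and [3].

Neither ingredient of the present proof is new. The quadratic whose vertex gives the bound occurs in [11]. Averaging a rule over a finite group is classical (Ferguson [1], Chapter 4), and [11] itself appeals to it for minimax rules. The contribution is to combine the two, so that the rule being improved need not be kept symmetric. This removes most of the earlier argument.

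## 2. Symmetric decision problems

**Definition 2.1.** Let $X$ have distribution $P_\theta$, $\theta\in\Theta$, with density $f_\theta$ with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$. A real quantity $h(\theta)$ is estimated with loss $(a-h(\theta))^2$. The action space $\mathcal A$ is an interval, possibly $\mathbb R$, that is symmetric about $0$ and contains $h(\Theta)$.

Let $g:\mathcal X\to\mathcal X$ be measurable with $g(g(x))=x$. The problem is *symmetric* with respect to $g$ if to each $\theta$ there corresponds a $\bar\theta\in\Theta$ such that

$$X\sim P_\theta\ \Longrightarrow\ g(X)\sim P_{\bar\theta},\qquad h(\bar\theta)=-h(\theta).$$

**Definition 2.2.** A *rule* is a measurable map $c:\mathcal X\to\mathcal A$. Its risk is $R(\theta,c)=E_\theta(c(X)-h(\theta))^2$, and its *mirror image* is the rule

$$\tilde c(x)=-c(g(x)).$$

A rule $c$ is *symmetric* if $\tilde c=c$. It is *inadmissible* if the risk of some other rule is nowhere larger and somewhere smaller.

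The bound in the theorem is

$$A(x)=\sup_{\theta\in\Theta}A(\theta,x),\qquad 
A(\theta,x)=\frac{f_\theta(x)-f_{\bar\theta}(x)}{f_\theta(x)+f_{\bar\theta}(x)}\,h(\theta).$$

Terms with zero denominator are left out of the supremum, that is, they are given the value $-\infty$. Every other term lies between $-h(\theta)$ and $h(\theta)$, and hence in $\mathcal A$.

## 3. Rules dominating a symmetric rule

**Theorem 3.1** ([11], Theorem 5.10). *Let $d$ be a symmetric rule for a symmetric problem, and let $V$ be a measurable set with*

$$d(x)>A(x)\qquad\text{for all }x\in V.$$

*Then there is a symmetric rule $d'$ with $R(\theta,d')\le R(\theta,d)$ for all $\theta$. The inequality is strict for every $\theta$ with $P_\theta(V)>0$ and $R(\theta,d)<\infty$. If there is such a $\theta$, then $d$ is inadmissible.*

**Proof.** As in [11], take $A$ to be measurable; Lemma 3.2 below removes this assumption. Delete from $V$ the points where $A=-\infty$, at which every density vanishes. Put

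$$c=\begin{cases}A&\text{on }V,\\ d&\text{elsewhere,}\end{cases}\qquad\qquad d'=\frac{c+\tilde c}{2}.$$

Both take values in the interval $\mathcal A$, and $d'$ is symmetric.

Fix $\theta$, write $h=h(\theta)$, and let

$$Q_x(a)=(a-h)^2f_\theta(x)+(a+h)^2f_{\bar\theta}(x).$$

Unless it vanishes identically, $Q_x$ is a parabola with its minimum at $A(\theta,x)$. On $V$ we have $A(\theta,x)\le c(x)<d(x)$. Hence $Q_x(c(x))\le Q_x(d(x))$ for all $x$, strictly so on $V\cap\{f_\theta>0\}$. Therefore

$$
2R(\theta,d')\ \le\ R(\theta,c)+R(\theta,\tilde c)\ =\int Q_x(c(x))\,d\mu\ \le\int Q_x(d(x))\,d\mu\ =\ 2R(\theta,d).\tag{1}
$$

The first inequality is the convexity of the square. The first equality holds because $g(X)$ has density $f_{\bar\theta}$, so that

$$R(\theta,\tilde c)=E_\theta\big(c(g(X))+h\big)^2=\int(c+h)^2f_{\bar\theta}\,d\mu .$$

The last equality is the same identity for $d=\tilde d$. If $P_\theta(V)>0$ and $R(\theta,d)<\infty$, the second inequality in (1) is strict. ∎

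The function $A$ is measurable if, for instance, $\mathcal X$ is discrete or $\Theta$ is countable. The general case, which [11] does not discuss, is covered by the usual construction of an essential supremum (Neveu [9], Section II.4).

**Lemma 3.2.** *There is a countable set $T\subset\Theta$ such that the measurable function $A_T=\sup_{\theta\in T}A(\theta,\cdot)$ satisfies $A(\theta,\cdot)\le A_T$ $\mu$-almost everywhere, for each $\theta\in\Theta$.*

**Proof.** Let $\nu$ be a probability measure with the same null sets as $\mu$. Choose a countable $T$ maximizing $\int\arctan A_T\,d\nu$; the union of a maximizing sequence of sets will do. Adding a point $\theta$ to $T$ cannot increase the integral, so $A(\theta,\cdot)\le A_T$ almost everywhere. ∎

The proof of Theorem 3.1 now applies with $A_T$ in place of $A$. Indeed, $A_T\le A<d$ on $V$, each $f_\theta$ vanishes almost everywhere on $\{A_T=-\infty\}$, and for fixed $\theta$ the comparison of the integrands in (1) is needed only almost everywhere.

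**Example 3.3.** Let $X$ be binomial $B(n;\theta)$ with $n\ge1$, $\theta\in[1-P,P]$ and $\frac12<P<1$. Take $h(\theta)=\theta-\frac12$ and $g(x)=n-x$, so that $\bar\theta=1-\theta$. The MLE $d$ of $h(\theta)$ is symmetric, and

$$A(n)=\frac{P^n-(1-P)^n}{P^n+(1-P)^n}\Big(P-\frac12\Big)<P-\frac12=d(n).$$

Theorem 3.1 with $V=\{n\}$ gives a rule whose risk is smaller than that of the MLE for every $\theta$.

## 4. Relation to the earlier proof

### 4.1. The dominating rule

The rule constructed in [11] moves all the way to the bound, both on $V$ and on its reflection. Its superiority can also be read from (1). Let $V$ and $A$ be as in the proof of Theorem 3.1, so that $A$ is measurable and is finite on $V$. Put $U=V\setminus g(V)$.

**Corollary 4.1.** *The conclusions of Theorem 3.1 also hold for the rule*

$$d''(x)=\begin{cases}A(x)&x\in U,\\ -A(g(x))&x\in g(U),\\ d(x)&\text{elsewhere.}\end{cases}$$

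**Proof.** The sets $U$ and $g(U)$ are disjoint, so $d''$ is a symmetric rule. Only values of $\theta$ with $R(\theta,d)<\infty$ need be considered. Define $c$ with $U$ in place of $V$. At every $x$, the numbers $c(x),\tilde c(x)$ are $d(x),d''(x)$ in some order. So (1) gives

$$R(\theta,d)+R(\theta,d'')\le 2R(\theta,d),$$

strictly if $P_\theta(U)>0$.

It remains to show that $W=V\cap g(V)$ has $P_\theta(W)=0$. Since $g(W)=W$ and $d$ is symmetric,

$$\int_W\big[(d-h)f_\theta+(d+h)f_{\bar\theta}\big]\,d\mu
=E_\theta\big[1_W(X)\{d(X)+d(g(X))\}\big]=0 .$$

The integrand is $(f_\theta+f_{\bar\theta})(d-A(\theta,\cdot))$ where $f_\theta+f_{\bar\theta}>0$, and zero otherwise. On $W$ it is therefore nonnegative, and positive where $f_\theta>0$. Hence $P_\theta(W)=0$. ∎

### 4.2. The steps that are avoided

The proof in [11] compares risks through a formula that is valid only for symmetric rules. To obtain and use that formula it needs three steps.

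1. The sample space is divided into the fixed points of $g$ and two halves exchanged by $g$, and the risk integral is folded onto one half. In the approach of [3] and [5], conditioning on a maximal invariant plays this role.
2. The folding uses the identity $f_\theta(g(x))=f_{\bar\theta}(x)$. This calls for an invariant measure $\mu$ and suitable versions of the densities.
3. The relation $A(\theta,g(x))=-A(\theta,x)$ is derived, to ensure that the modified rule is well defined and symmetric.

None of these occurs in the proof of Theorem 3.1. The equality $R(\theta,c)+R(\theta,\tilde c)=\int Q_x(c(x))\,d\mu$ holds for every rule, every dominating measure and every choice of densities. The three steps are replaced by one use of the convexity of the square.

### 4.3. The assumptions

Two conditions made explicit above are also used in [11], where expectations are assumed to exist and $A(x)$ is taken to be an available action. Neither can simply be omitted.

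**Example 4.2** (infinite risk). Let $\mathcal X=\mathbb Z\setminus\{0\}$, $\Theta=\mathbb Z\setminus\{-1,1\}$, $\mathcal A=\mathbb R$, $g(x)=-x$ and $h(\theta)=\theta$. For $\theta\ne0$ let $P_\theta$ be concentrated at $\theta$, and let $P_0(\{x\})$ be proportional to $x^{-2}$. The rule $d(x)=x$ has $d(1)>0=A(1)$, and $P_0(\{1\})>0$. But $d$ has zero risk for $\theta\neq0$. Any rule at least as good agrees with $d$ for $|x|\ge2$, and so has infinite risk at $\theta=0$. Thus $d$ is admissible.

**Example 4.3** (too few actions). Let $\mathcal X=\Theta=\mathcal A=\{-1,1\}$, $g(x)=-x$, $h(\theta)=\theta$ and $P_\theta(X=\theta)=\frac23$. The rule $d(x)=x$ has $d(1)>\frac13=A(1)$. It is nevertheless admissible, being the only rule that minimizes $R(1,\cdot)+R(-1,\cdot)$.
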